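# The Price of Genus in Folding-Based Decoding of 3D Point Clouds, and How Graph Filtering Removes It

Claude

*Autonomous unpublished manuscript*

**Abstract.** A folding decoder reconstructs a 3D point cloud by mapping a 2D lattice into space. Chen et al. observed that such a decoder fails on surfaces of high genus, blamed the smoothness of the map, and repaired it by filtering over a learnt graph. We turn this observation into a sharp separation theorem. Consider any regular closed surface of unit area, reach $\delta$ and genus $g\ge2$. We prove that every fold with Lipschitz constant below $c\,\delta\sqrt g\log(1/\delta)$ has a positive Chamfer error floor, however many points it outputs. Nothing is assumed about where the handles lie, and the fold may overlap itself or leave the surface. When the genus has the largest order that the reach allows, the threshold is $\Theta(\log g)$ for every such surface: below it the error is at least of order $g^{-1/2}e^{-CL}$ at Lipschitz constant $L$, and above it the error tends to zero. We then prove that one step of the graph Haar filter removes the obstruction. With a Lipschitz constant independent of the genus and a sparse undirected graph, $M$ output points achieve the optimal error $\Theta(M^{-1/2})$.

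| Decoder | Lipschitz constant | Best Chamfer error |
|---|---|---|
| Folding only | $1\le L\le c\log g$ | at least $c\,g^{-1/2}e^{-CL}$ for all $M$ |
| Folding and Haar filter, edges of bounded lattice length | $1\le L\le c\log g$ | at least $c\,g^{-1/2}e^{-CL}$ for all $M$ |
| Folding only | $C\log g$ | $\Theta(M^{-1/2})$ for $M\ge Cg$ |
| Folding and Haar filter, graph adapted to the shape | $C$ | $\Theta(M^{-1/2})$ |

**Table I. Genus costs a logarithm, and an adapted graph removes the cost.** The target is any regular surface with $g\asymp\delta^{-2}$.

## I. Introduction

Point clouds are usually sampled from surfaces, so it is natural to decode them by deforming a flat sheet [2], [3]. Chen, Duan, Yang, Li, Feng and Tian [1] found that a single sheet does not reproduce tori with several holes. Their explanation was that the folding map sends nearby lattice nodes to nearby points. They added a module that infers a graph on the nodes and a low-pass filter on that graph, and the holes appeared.

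The analysis in [1] bounds the reconstruction error through voxelization and shows that the filter reduces graph variation. The genus enters neither result. This leaves the question behind the architecture open: *does topology limit a smooth fold, by how much, and does a graph filter remove the limit?*

It is not enough to say that a square and a torus are not homeomorphic. A fold need not be injective, and every closed connected smooth surface is a Lipschitz image of the square. Counting points does not help either, because the surfaces we consider have covering numbers comparable to those of the square at every scale. Finally, the Chamfer loss allows the output to be very nonuniform and a few output points to lie far from the surface.

We show that an obstruction survives all of this freedom. A fold that stays near the surface lifts to the universal cover. High genus makes the cover expand so quickly that the lifted sheet behaves like a tree. Spreading such a tree over a two-dimensional set consumes a fixed amount of the sheet at each scale, and there are about $\log g$ scales.

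The contributions are:

- a lower bound on the Chamfer error of every Lipschitz fold, in terms of the genus and the reach (Theorem 1);
- a construction showing that the resulting threshold is sharp (Theorem 2); and
- an exact representation of every point cloud by a fold with bounded Lipschitz constant followed by the graph Haar filter of [1] (Theorem 3).

## II. Related Works

### A. Folding-Based Decoders

FoldingNet [2] includes a universality theorem, but with no bound on the Lipschitz constant. AtlasNet [3] uses several sheets, [1] filters over a learnt graph, and TearingNet [4] learns to tear the sheet. The evidence in these works that genus obstructs a single sheet is experimental. We know of no earlier lower bound on the Chamfer error in terms of the genus.

### B. Lipschitz Generative Models

Cornish et al. [5] show that a mismatch of topology forces the *bi*-Lipschitz constant of a flow to diverge. Their argument needs injectivity. Tanielian et al. [6] and Salmona et al. [7] treat noninjective generators by Gaussian isoperimetry, which detects disconnected supports and bottlenecks in the target distribution. Our targets are connected, and our lower bound does not require the output to match a distribution.

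### C. Lipschitz Images of the Square

Kaufman's map [8] spreads a cube over a square through a tree. Badger and Schul [9] build Lipschitz images from square packings, and Balka and Keleti [10] give general criteria in terms of dimension. Theorem 2 adapts the nested squares of [8], [9], using the equal-measure partitions of Gigante and Leopardi [11].

In the other direction, Wenger and Young [12] factor Lipschitz maps into purely 2-unrectifiable spaces through trees. David and Schul [13] show by compactness that a map of the square whose image has small content is close to one that factors through a tree. Neither result applies to a map onto a smooth surface of unit area.

Our lower bound borrows several tools: Ahlfors' proof of the Schwarz lemma [14], the mass transport principle [15], the entropy approach to porosity [16], and the use of two distance functions as coordinates, familiar from [17]. The final logarithm is of the kind that appears at the critical exponent of branched transport [18].

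## III. Problem Formulation

### A. Surfaces

Let $\Sigma\subset\mathbb R^3$ be a closed connected smooth surface of genus $g$ and area one. Write $\sigma$ for its area measure, $d_\Sigma$ for its geodesic distance, and $B(x,r)$ for a closed Euclidean ball.

**Definition 1.** Let $K\ge1$ and $0<\delta\le1$. The surface $\Sigma$ is *$(K,\delta)$-regular* when

1. its reach is at least $\delta$, that is, each point at distance less than $\delta$ from $\Sigma$ has a unique nearest point in $\Sigma$;
2. $d_\Sigma(x,y)\le K|x-y|$ for $x,y\in\Sigma$; and
3. $K^{-1}r^2\le\sigma(B(x,r))\le Kr^2$ for $x\in\Sigma$ and $0<r\le1$.

Throughout, $c$ and $C$ denote positive constants that depend only on $K$.

The upper bound in condition 3 extends to all $r>0$. The lower bound and connectedness give $\operatorname{diam}\Sigma\le C$. Condition 1 bounds the principal curvatures by $1/\delta$ in absolute value. It also makes the nearest-point projection $\Pi$ onto $\Sigma$ 2-Lipschitz on the closed $\delta/2$-neighborhood of $\Sigma$ [19, Theorem 4.8].

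One example is a smooth plate of thickness comparable to $\delta$, perforated by a grid of holes whose size and spacing are comparable to $\delta$. It has $g\asymp\delta^{-2}$. Another is a fixed smooth surface with a flat face, on which a square block of $g$ handles of size and spacing comparable to $\delta$ is attached. After normalizing the area, both families are regular with $K$ independent of $g$ and $\delta$.

### B. Loss Function

For an output $\widehat X=(\hat x_1,\dots,\hat x_M)$ we use the augmented Chamfer distance of [1], with a densely sampled target:
$$
d(\Sigma,\widehat X)=\max\Big\{\int_\Sigma \operatorname{dist}(x,\widehat X)\,d\sigma(x),\ \frac1M\sum_{i=1}^M\operatorname{dist}(\hat x_i,\Sigma)\Big\}.
$$
Lower bounds transfer to finite targets. If the empirical measure of $S\subset\Sigma$ is within Wasserstein-1 distance $\eta$ of $\sigma$, then $d(S,\widehat X)\ge d(\Sigma,\widehat X)-\eta$.

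Any $M$ balls of radius $(8KM)^{-1/2}$ cover at most half of $\Sigma$. Hence every decoder satisfies
$$
d(\Sigma,\widehat X)\ge cM^{-1/2}. \tag{1}
$$

## IV. Decoder Architecture

### A. Folding Module

Let $Q=[0,1]^2$ and $M=m^2$. The lattice nodes $z_1,\dots,z_M$ are the centers of the cells of the $m\times m$ subdivision of $Q$. An *$L$-fold* is an $L$-Lipschitz map $u:Q\to\mathbb R^3$, and its output is $X_u=(u(z_i))_{i\le M}$.

The fold may depend on the target in any way. Our lower bound therefore holds for every encoder, code length and network size.

### B. Graph Modules

A *graph topology* is a symmetric $M\times M$ matrix $A$ with nonnegative entries and row sums one. Self-loops are allowed. As in [1], the graph Haar filter outputs
$$
\widehat X=\tfrac12(I+A)X_u,\qquad \hat x_i=u(z_i)+\tfrac12\sum_jA_{ij}\big(u(z_j)-u(z_i)\big). \tag{2}
$$

## V. Theoretical Analysis

### A. Reconstruction Error of Folding

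We first show that genus creates an error floor which no number of output points removes.

**Theorem 1.** *Let $\Sigma$ be $(K,\delta)$-regular with genus $g\ge2$. If*
$$
1\le L\le c\,\delta\sqrt g\,\log(1/\delta),
$$
*then every $L$-fold $u$, on a lattice of any size, satisfies*
$$
d(\Sigma,X_u)\ \ge\ \delta\exp\Big(-\frac{CL}{\delta\sqrt g}\Big).
$$

The proof uses five lemmas. Let $\widetilde\Sigma$ be the universal cover, which is homeomorphic to the plane. Give it the lifted Riemannian metric, with distance $\tilde d$ and closed balls $\widetilde B$. Lifted measures keep their names. Set
$$
\theta=4\pi(g-1)\delta^2,
$$
so that $\sqrt\theta\asymp\delta\sqrt g$. The first lemma turns the genus into a measure on the surface.

**Lemma 1.** *There is a measure $\nu\le13\sigma$ on $\Sigma$, with smooth positive density and total mass $\theta$, such that every compactly supported Lipschitz function $G\ge0$ on $\widetilde\Sigma$ satisfies*
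$$
\int G\,d\nu\le4\delta\int|\nabla G|\,d\sigma. \tag{3}
$$
*In particular, $\theta\le13$.*

*Proof.* By uniformization, some conformal metric $\delta^{-2}e^{2\varphi}ds^2$ on $\Sigma$ has curvature $-1$. Put $d\nu=e^{2\varphi}d\sigma$. The Gauss–Bonnet theorem gives $\nu(\Sigma)=\theta$.

To bound $\varphi$, rescale space so that $\delta=1$. Then $\Delta\varphi=\kappa+e^{2\varphi}$, where the Gauss curvature $\kappa$ is at least $-1$. Fix $x\in\Sigma$ and let $w(y)=|y-x|^2$. On $\{w<1\}\subset\Sigma$, the bound on the principal curvatures gives $\Delta w\le8$, and $|\nabla w|^2\le4$. Thus $\psi=-\log(1-w)\ge0$ satisfies $\Delta\psi\le12e^{2\psi}$.

The function $\varphi-\psi$ attains its maximum in $\{w<1\}$. At that point
$$
e^{2\varphi}-1\le\Delta\varphi\le\Delta\psi\le12e^{2\psi},
$$
so $e^{2(\varphi-\psi)}\le13$. Since $\psi(x)=0$, we get $e^{2\varphi(x)}\le13$.

In the hyperbolic plane, $\int G\le\int|\nabla G|$ by the linear isoperimetric inequality. In the original metric this reads $\int G\,d\nu\le\delta\int e^\varphi|\nabla G|\,d\sigma$, which implies (3). ∎

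Next we show that balls in the cover are very large above a substantial part of $\Sigma$. For $x\in\Sigma$ and any lift $\tilde x$, define
$$
a_r(x)=\sigma(\widetilde B(\tilde x,r)),\qquad b_r(x)=\nu(\widetilde B(\tilde x,r)).
$$
Let $T$ be a parameter satisfying
$$
C_0\theta^{-12}\le T\le1/\delta, \tag{4}
$$
where $C_0=C_0(K)$ is sufficiently large. Since $\theta\le13$, this also makes $T$ large. Put
$$
\rho=\delta\sqrt T,\qquad Z=\{x\in\Sigma:\ b_\rho(x)\ge T^3\delta^2\}.
$$
The set $Z$ is closed.

**Lemma 2.** *We have $\sigma(Z)\ge\theta/26$.*

*Proof.* Apply (3) to a $1/r$-Lipschitz cutoff that equals one on $\widetilde B(\tilde x,r)$ and vanishes outside $\widetilde B(\tilde x,2r)$. This gives
$$
b_r\le(4\delta/r)\,a_{2r}. \tag{5}
$$

Let $D$ be a fundamental domain. If a kernel $H\ge0$ is invariant under the diagonal action of the deck group, then splitting $\widetilde\Sigma$ into translates of $D$ shows that
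$$
\int_D\int_{\widetilde\Sigma}H(x,y)\,d\sigma(y)\,d\nu(x)=\int_D\int_{\widetilde\Sigma}H(x,y)\,d\nu(x)\,d\sigma(y).
$$
Take $H(x,y)=\mathbf 1\{\tilde d(x,y)\le2r\}/b_{4r}(x)$. Where $H>0$ we have $b_{4r}(x)\ge b_{2r}(y)$, so the inner integral on the right is at most one. Hence
$$
\int_\Sigma\frac{a_{2r}}{b_{4r}}\,d\nu\le1.
$$

Use Markov's inequality at the six radii $r_j=4^{-j}\rho$, $1\le j\le6$. On a set of $\nu$-measure at least $\theta/2$, we obtain $b_{4r_j}\ge(\theta/12)a_{2r_j}$ for all six values of $j$.

On this set, (5) gives $b_{4r_j}\ge c\theta\sqrt T\,b_{r_j}$ for $j\le5$. A ball in the cover projects onto the corresponding geodesic ball of $\Sigma$, so also $b_{r_5}\ge(\theta/12)a_{2r_6}\ge c\theta\rho^2$. Multiplying these inequalities and using (4),
$$
b_\rho\ge c\,\theta^6T^{7/2}\delta^2\ge T^3\delta^2.
$$
Thus $\nu(Z)\ge\theta/2$, and $\nu\le13\sigma$ completes the proof. ∎

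The set $Z$ may be very irregular, because the handles can lie anywhere. However, a typical point of $Z$ sees gaps in $Z$ at only a few scales. Call a dyadic number $r\le1$ *porous for* $x\in Z$ if some $y\in\Sigma$ has $d_\Sigma(x,y)\le14r$ and $d_\Sigma(y,Z)>r$.

**Lemma 3.** *There is $Z'\subset Z$ with $\sigma(Z')\ge\theta/52$ such that each point of $Z'$ has at most $C\log(26/\theta)$ porous scales.*

*Proof.* Let $\mu=\sigma|_Z/\sigma(Z)$. Translate the dyadic cubes of $\mathbb R^3$ by a vector uniform in $[0,256]^3$. For fixed $x$ and dyadic $r\le1$, the cube $R$ of side $256r$ containing $x$ contains $B(x,15r)$ with probability at least $1/2$.

Suppose this happens and $r$ is porous for $x$. Then $R$ contains a ball $B(y,r/K)$ that is centered on $\Sigma$ and misses $Z$. Choose $k=k(K)$ so that the cubes $k$ generations below $R$ have diameter at most $r/(2K)$. Those meeting $B(y,r/(2K))$ miss $Z$. By regularity they carry a fraction at least $c_1=c_1(K)>0$ of $\sigma(R)$.

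Call a cube of positive $\mu$-measure *deficient* if its descendants $k$ generations below that miss $Z$ carry a fraction at least $c_1$ of its $\sigma$-measure. For such a cube, consider the conditional distributions of $\mu$ and $\sigma$ on all descendants in that generation. The relative entropy of the first with respect to the second is at least $-\log(1-c_1)\ge c_1$.

Apply the chain rule for relative entropy separately to each residue class of generations modulo $k$. It gives
$$
c_1\sum_{R\text{ deficient}}\mu(R)\le k\,\mathrm{KL}(\mu\,\|\,\sigma)=k\log\frac1{\sigma(Z)}.
$$
Averaging over the translation shows that the $\mu$-mean number of porous scales is at most $(2k/c_1)\log(26/\theta)$. Markov's inequality and Lemma 2 finish the proof. ∎

We now show that a lifted sheet behaves like a tree at every nonporous scale. Two of its points at nearly the same distance from a base point are either close, or can be joined only by moving back toward the base point.

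**Lemma 4.** *Let $P$ be a square of side $s$, and let $v:P\to\widetilde\Sigma$ be $\Lambda$-Lipschitz with $\Lambda s\le\delta T$. Let $o$ be the image of the center, and put $f=\tilde d(o,v(\cdot))$. Let $r\in[\rho,1]$ be dyadic. Suppose that*

- *$p$ and $q$ lie in one component of $\{f>t\}$, and $f(p),f(q)\le t+r$;*
- *the projection of $v(p)$ is within geodesic distance $r$ of some $x\in Z$ for which $r$ is not porous.*

*Then $\tilde d(v(p),v(q))<27r$.*

*Proof.* Suppose that $w=\tilde d(v(p),v(q))\ge27r$. Form a loop $\Gamma$ from three arcs:

1. the image of a path from $p$ to $q$ in $\{f>t\}$;
2. a shortest geodesic from $v(q)$ to $o$;
3. a shortest geodesic from $o$ to $v(p)$.

Define $\Phi=(\xi,\zeta):\widetilde\Sigma\to\mathbb R^2$ by
$$
\xi(y)=f(p)-\tilde d(o,y),\qquad \zeta(y)=\tilde d(v(p),y).
$$
On the three arcs we have, respectively,
$$
\xi\le r,\qquad \xi+\zeta\ge w-r,\qquad \zeta-\xi\le0. \tag{6}
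$$
For the middle inequality, a point on the second arc at distance $l$ from $v(q)$ has $\xi\ge l-r$ and $\zeta\ge w-l$.

The complement of the three half-planes in (6) is an open triangle containing $(5r,13r)$. A straight-line homotopy moves each arc of $\Phi\circ\Gamma$, within its half-plane, to the corresponding side of this triangle. So $\Phi\circ\Gamma$ winds once around $(5r,13r)$.

Let $\widehat\Gamma$ be the union of $\Gamma$ and the bounded components of its complement. Borsuk's theorem says that a continuous map into $\mathbb C\setminus\{0\}$ from a compact planar set with connected complement has a continuous logarithm. Therefore $\Phi(y_0)=(5r,13r)$ for some $y_0\in\widehat\Gamma$. Since $\xi$ and $\zeta$ are 1-Lipschitz, (6) gives $\tilde d(y_0,\Gamma)\ge4r$.

The projection of $y_0$ is within $14r$ of $x$. As $r$ is not porous for $x$, some lift $\tilde z$ of a point of $Z$ is within $r$ of $y_0$. The ball $\widetilde B(\tilde z,\rho)$ then lies in $\widehat\Gamma$, at distance at least $2r\ge\delta$ from $\Gamma$. Applying (3) to $G=\mathbf 1_{\widehat\Gamma}\min\{1,\tilde d(\cdot,\Gamma)/\delta\}$ yields
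$$
T^3\delta^2\le4\,\sigma\{y:\tilde d(y,\Gamma)\le\delta\}.
$$

On the other hand, $\Gamma$ is contained in the union of $v(P)$ and two geodesics of length at most $\delta T$. Its $\delta$-neighborhood is therefore covered by $CT^2$ balls of radius $2\delta$. Each has area at most $C\delta^2$ by Bishop's comparison theorem, since the curvature is at least $-\delta^{-2}$. Hence $T^3\le CT^2$, which contradicts (4). ∎

The last lemma limits how many scales of such branching fit into a square. It involves only plane geometry.

**Lemma 5.** *Let $f\ge0$ be $\Lambda$-Lipschitz on a square $P$ of side $s$, and suppose it vanishes at the center. Let $Y\subset P$ be finite and let $\beta>0$. Define $Y_r$ to be the set of $p\in Y$ with the following property: for every $t\in[f(p)-r,f(p))$, the component of $\{f>t\}$ containing $p$ has at most $\beta r^2$ points $q\in Y$ with $f(q)\le t+r$. Then*
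$$
\sum_{r\text{ dyadic},\ r\le\Lambda s}|Y_r|\le24\,\Lambda s\sqrt{\beta|Y|}.
$$

*Proof.* Extend $f$ to the plane by
$$
F(z)=f(\pi_Pz)-\Lambda\operatorname{dist}(z,P),
$$
where $\pi_P$ is the nearest-point projection onto $P$. The function $F$ is $2\Lambda$-Lipschitz. Projecting paths shows that points of $P$ in one component of $\{F>t\}$ also lie in one component of $\{f>t\}$.

For a component $U$ of $\{F>t\}$, write $n(U)=|Y\cap U|$ and
$$
J(U)=\int_t^\infty\sum_V\sqrt{n(V)}\,dt',
$$
where $V$ ranges over the components of $\{F>t'\}$ inside $U$. We claim that
$$
J(U)\le\frac{2\Lambda}{\sqrt\pi}\sqrt{n(U)\operatorname{area}(U)}. \tag{7}
$$

We use induction on $n(U)$, the case $n(U)=0$ being trivial. Let $t_1$ be the supremum of the levels $t'$ at which $Y\cap U$ lies in a single component of $\{F>t'\}$. This is an open condition on $t'$, since it is witnessed by finitely many compact paths. So it fails at $t_1$, and the components $V_i$ of $\{F>t_1\}$ that meet $Y\cap U$ satisfy $n(V_i)<n(U)$.

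Let $W=(Y\cap U)\cup\bigcup_iV_i$. Since $F\ge t_1$ on $W$, the open $(t_1-t)/(2\Lambda)$-neighborhood of $W$ lies in $U$. By the Brunn–Minkowski inequality,
$$
\sqrt{\operatorname{area}(U)}\ge\sqrt{\operatorname{area}(W)}+\frac{\sqrt\pi\,(t_1-t)}{2\Lambda}.
$$
By induction and Cauchy–Schwarz,
$$
J(U)=(t_1-t)\sqrt{n(U)}+\sum_iJ(V_i)\le\sqrt{n(U)}\Big(t_1-t+\frac{2\Lambda}{\sqrt\pi}\sqrt{\operatorname{area}(W)}\Big).
$$
The last two displays prove (7).

Let $U_0$ be the component of $\{F>-\Lambda s\}$ that contains $P$. It lies within distance $2s$ of $P$, so its area is at most $25s^2$. Hence $J(U_0)\le6\Lambda s\sqrt{|Y|}$.

For $r\le\Lambda s$, with $U$ ranging over the components of $\{F>t\}$,
$$
r|Y_r|=\int_{-\Lambda s}^\infty\sum_U\big|\{p\in Y_r\cap U:f(p)\le t+r\}\big|\,dt\le\int_{-\Lambda s}^\infty\sum_U\min\{n(U),\beta r^2\}\,dt.
$$
Divide by $r$ and sum over dyadic $r$. Two geometric series give $\sum_r\min\{n,\beta r^2\}/r\le4\sqrt{\beta n}$. Therefore $\sum_r|Y_r|\le4\sqrt\beta\,J(U_0)$, as required. ∎

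*Proof of Theorem 1.* Set
$$
T=\exp(C_*L/\sqrt\theta),
$$
where $C_*=C_*(K)$ is large. The other constants in this proof do not depend on $C_*$. Since $L\ge1$, the lower bound in (4) holds for large $C_*$. The upper bound holds once the constant $c$ in the theorem is small enough.

Write $\varepsilon=d(\Sigma,X_u)$. We assume that $\varepsilon<\delta T^{-4}$ and derive a contradiction. For large $C_*$, this assumption and (1) force $m\ge16L/\delta$.

*Step 1: discard the squares that leave the surface.* Divide $Q$ into equal squares of side $s=1/\lceil2L/(\delta T)\rceil$, so that
$$
\delta T/2\le2Ls\le\delta T.
$$
Call a square *good* if its image lies within $\delta/2$ of $\Sigma$, and *bad* otherwise.

Each bad square contains a subsquare of side $\delta/(8L)$ on which $\operatorname{dist}(u,\Sigma)\ge\delta/4$. The interior of this subsquare contains at least $(m\delta/(16L))^2$ lattice nodes. So the number of bad squares is at most $1024L^2\varepsilon/\delta^3$.

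The part of $\Sigma$ within $\delta$ of the image of one square has area at most $C\delta^2T^2$. All bad squares together therefore account for area at most $CL^2/T^2\le C\theta/C_*^2$. The part of $\Sigma$ farther than $\delta$ from $u(Q)$ has area at most $\varepsilon/\delta\le T^{-4}$.

For large $C_*$, Lemma 3 now leaves a set $Z''\subset Z'$ of area at least $\theta/100$, each point of which is within $\delta$ of the image of a good square.

*Step 2: mark points.* Choose a maximal $\rho$-separated set $x_1,\dots,x_n$ in $Z''$. By regularity,
$$
n\ge c\theta/\rho^2. \tag{8}
$$
For each $i$, choose a good square and a point $p_i$ in it with $|u(p_i)-x_i|\le\delta$. The points $p_i$ are distinct because $\rho>2\delta$. Let $Y_P$ be the set of points chosen in the square $P$.

On a good square, $\Pi\circ u$ lifts to a $2L$-Lipschitz map $v:P\to\widetilde\Sigma$. Define $f$ as in Lemma 4, with $\Lambda=2L$. Note that $d_\Sigma(\Pi u(p_i),x_i)\le2K\delta\le\rho$.

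Let $p_i\in Y_P$, and let $r\in[\rho,\delta T/2]$ be dyadic and not porous for $x_i$. Suppose $p_j\in Y_P$ lies in the same component of $\{f>t\}$ as $p_i$, and $f(p_i),f(p_j)\le t+r$. Lemma 4 gives $|x_i-x_j|\le27r+3\delta\le30r$. By regularity and separation, at most $Cr^2/\rho^2$ indices $j$ satisfy this. Thus $p_i\in(Y_P)_r$ in the notation of Lemma 5, with $\beta=C/\rho^2$.

*Step 3: count scales.* The interval $[\rho,\delta T/2]$ contains at least $\frac12\log_2T-2$ dyadic numbers. At most $C\log(26/\theta)$ of them are porous for a given $x_i$. For large $C_*$, at least $\frac14\log T$ remain.

Sum Lemma 5 over the good squares, of which there are at most $s^{-2}$, and use Cauchy–Schwarz:
$$
\frac n4\log T\le48Ls\sqrt\beta\sum_P\sqrt{|Y_P|}\le48L\sqrt{\beta n}.
$$
With (8), this gives $\log T\le CL/\sqrt\theta$. That is a contradiction when $C_*>C$. Hence $\varepsilon\ge\delta T^{-4}$. ∎

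For fixed $L$ and large $g\asymp\delta^{-2}$, the floor has order $\delta$. In the two examples of Section III, a fold with bounded Lipschitz constant that ignores every hole already has error $O(\delta+M^{-1/2})$. On these surfaces, the best fold with a fixed Lipschitz constant thus improves on one that misses the topology by at most a constant factor.

### B. Sharpness of the Threshold

We now show that a logarithmic Lipschitz constant is always enough. We need the following case of the theorem of Gigante and Leopardi [11], and include a proof to make the dependence on $K$ explicit.

**Lemma 6.** *For each integer $n\ge1$, a $(K,\delta)$-regular surface has a partition into $n$ sets of area $1/n$ and diameter at most $Cn^{-1/2}$.*

*Proof.* For $n<K$, any partition into equal areas works. Otherwise take a maximal $r$-separated set with $r=3\sqrt{K/n}$. Its Voronoi cells have area at least $1/n$. Joining centers at distance at most $2r$ gives a connected graph, and we choose a rooted spanning tree of it.

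Process the cells from the leaves to the root. At each cell, pool the cell with the remainders received from its children. Remove from the cell itself a remainder of area less than $1/n$, so that the area left is a multiple of $1/n$. Pass the remainder to the parent and split the rest into sets of area $1/n$. The root has no remainder, and each set has diameter at most $6r$. ∎

**Theorem 2.** *Every $(K,\delta)$-regular surface equals $u(Q)$ for some $C\log(2/\delta)$-fold $u$. This fold satisfies $d(\Sigma,X_u)\le CM^{-1/2}$ whenever $M\ge64\delta^{-2}$.*

*Proof.* Let $k=\lceil\log_2(2/\delta)\rceil$. For $0\le j\le k$, take the partition of Lemma 6 with $4^j$ pieces, and choose a point $x_E$ in each piece $E$.

By area, any $n$ pieces of level $j+1$ meet at least $n/4$ pieces of level $j$. Hall's theorem therefore assigns every piece of level $j+1$ to a parent that it meets, with four children per parent. The points of a level-$j$ parent and its child are at geodesic distance at most $C2^{-j}$.

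Associate with each piece of level $j$ a square of side
$$
s_j=2^{-j}\Big(1-\frac j{2k}\Big),
$$
starting from $Q$. The squares of the four children are concentric with the four quarters of the parent's square. In each quarter this leaves a frame of width $2^{-j}/(8k)$.

On each frame, let $u$ follow a shortest geodesic from the parent's point to the child's point, at constant speed as a function of the distance to the boundary of the quarter. This map is $Ck$-Lipschitz.

A square of level $k$ has side between $\delta/8$ and $\delta/4$. Map it by a $C$-Lipschitz map onto a disc of radius $C\delta$ in the tangent plane at $x_E$, sending its boundary to the origin. A radial map with a tent-shaped profile does this. Then apply the exponential map of $\Sigma$. It is $C$-Lipschitz on the disc because the Gauss curvature is at most $\delta^{-2}$ in absolute value, and its image contains $E$.

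These definitions agree on common boundaries, so $u$ is a $Ck$-Lipschitz map onto $\Sigma$. If $m\ge8/\delta$, every point of a level-$k$ square is within $\sqrt2/m$ of a lattice node in that square. Since $u$ is $C$-Lipschitz there, the error is at most $C/m$. ∎

**Corollary 1.** *Let $\Sigma$ be $(K,\delta)$-regular with $g\ge\max\{2,\delta^{-2}/K\}$. The infimum of the $L\ge1$ for which $L$-folds achieve arbitrarily small Chamfer error lies between $c\log g$ and $C\log g$.*

*Proof.* Lemma 1 gives $g\le C\delta^{-2}$, so $g\asymp\delta^{-2}$. Apply Theorems 1 and 2. ∎

### C. Graph Filtering

We finally show that one filtering step removes the dependence on the genus. The construction works for every point cloud.

**Theorem 3.** *Let $S\subset\mathbb R^3$ have $N$ points and diameter $D$, and let $M=m^2\ge100N$. There are a $1300D$-fold $u$ and a graph topology $A$ such that the set of points output by (2) is exactly $S$. Apart from self-loops, the graph is a forest whose components have at most $49$ nodes.*

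*Proof.* The filter commutes with translations, so assume that $0\in S$. Choose $y_1,y_2,y_3\in S$ to maximize $|\det(y_1,y_2,y_3)|$. By Cramer's rule, every $y\in S$ can be written as $\sum_ac_ay_a$ with $|c_a|\le1$. If $S$ spans a smaller subspace, make this choice within its span and set the remaining $y_a$ to zero.

Before filtering, all nodes will lie on the cross
$$
\mathcal C=\{t\,y_a:\ |t|\le15,\ a=1,2,3\}.
$$
In the construction below, self-loops complete each row sum to one.

*Step 1: one tree for each point.* For $y=\sum_ac_ay_a\in S$, take a hub at $0$ with $24$ legs, and put $\lambda=1/24$. For each $a$, four legs have parameter $b=6c_a+8$ and four have $b=6c_a-8$. Thus $2\le|b|\le14$.

A leg has an inner node at $b\,y_a$ and an outer node at $h\,y_a$, where
$$
h=1-(1-\lambda/2)b.
$$
Join the hub to the inner node with weight $\lambda$. Join the inner node to the outer node with weight
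$$
w=\frac{(2-\lambda)b-2}{(2-\lambda/2)b-1}\quad(b>0),\qquad w=\frac{(2-\lambda)|b|}{(2-\lambda/2)|b|+1}\quad(b<0).
$$
In both cases $w\ge0$ and
$$
1-w\ge\frac{1+\lambda|b|/2}{1+2|b|}\ge\lambda,
$$
so the self-loops have nonnegative weights.

By (2), the hub outputs $\frac\lambda2\sum_a48c_ay_a=y$. The inner and outer nodes output multiples of $y_a$, with coefficients
$$
(1-\lambda/2)b+\tfrac w2(h-b)\qquad\text{and}\qquad h+\tfrac w2(b-h).
$$
These coefficients sum to one. By the choice of $w$, the second is $0$ when $b>0$ and $1$ when $b<0$. So every leg outputs $0$ and $y_a$, both of which lie in $S$.

*Step 2: fill the cross.* Let $\gamma:[0,1]\to\mathcal C$ be a $180D$-Lipschitz walk that covers the cross, and let $n=\lfloor M/4\rfloor\ge M/5$. For $1\le j\le n$, add nodes at $\gamma(j/n)$ and $-\gamma(j/n)$ and join them with weight one. Both output $0$.

So far there are $49N+2n\le M$ nodes. Add isolated nodes at $0$ until there are $M$. The set of outputs is exactly $S$.

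*Step 3: arrange the nodes on the lattice.* Give each node a parameter $t$ such that its position is $\gamma(t)$, using $j/n$ for the first node of the $j$th pair. Sort the nodes by parameter and place them on the lattice column by column.

Adjacent lattice nodes differ by at most $m$ places in this order. Since every $j/n$ occurs as a parameter, their parameters differ by at most $m/n\le5/m$. Their positions therefore differ by at most $900D/m$.

The resulting map on the lattice is $900\sqrt2D$-Lipschitz. Kirszbraun's theorem extends it to $Q$ with the same constant. ∎

**Corollary 2.** *For every $(K,\delta)$-regular surface and every $M=m^2\ge100$, some $C$-fold followed by a graph Haar filter has error at most $CM^{-1/2}$. The constants are independent of $g$ and $\delta$, and the rate is optimal.*

*Proof.* Apply Theorem 3 to one point from each piece of the partition in Lemma 6, with $n=\lfloor M/100\rfloor$. Optimality is (1). ∎

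The graph in Theorem 3 may join nodes that are far apart on the lattice. Some long edges are necessary.

**Corollary 3.** *Suppose every edge of $A$ has length at most $R/m$ in $Q$. Then the filtered output of an $L$-fold obeys Theorem 1 with $L$ replaced by $(1+R)L$.*

*Proof.* By (2), filtering moves each point by at most $LR/(2m)$. Distinct nodes are at least $1/m$ apart, so $z_i\mapsto\hat x_i$ is $(1+R)L$-Lipschitz. By Kirszbraun's theorem, it is the output of a fold with that constant. ∎

In particular, reweighting a nearest-neighbor graph of the lattice cannot remove the logarithm when the Haar filter is used. This is consistent with the experiment in [1] where a fixed lattice graph gave no benefit.

## VI. Conclusions

We have determined the price of genus for folding decoders. On every regular surface whose genus has the largest order allowed by its reach, vanishing Chamfer error requires a Lipschitz constant of order $\log g$, and that order suffices. For general genus, the lower bound is of order $\delta\sqrt g\log(1/\delta)$. A single graph Haar filter on a sparse adapted graph attains the optimal error with a bounded Lipschitz constant.

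These results concern what the decoders can represent. The constants are not optimized, and we do not claim that the exponential dependence on $L$ in Theorem 1 is optimal for each surface. How large a network must be to produce the graph, and whether training finds it, remain open.
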